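# The price of a clock in the optimal control of rare reactive events

Claude

*Autonomous unpublished manuscript*

**Abstract.** The force that steers a system through a reaction before a deadline depends explicitly on time. We ask how much is lost when the controller has no clock. For overdamped Langevin dynamics started from the quasi-stationary reactant distribution and conditioned on first passage before the deadline, we find the static force that best reproduces the reactive path ensemble in relative entropy. It follows the logarithmic gradient of a time-averaged committor, and always comes within $1-\ln 2$ of the best time-dependent force. This loss is attained in the limit of rare reactions with well separated timescales, where a shifted splitting probability is asymptotically optimal. Without such a separation the system can keep time itself, at a thermodynamic cost. If the deadline is at most one twentieth of the mean reaction time, a static force can reach a small error $\epsilon$ only if the unbiased reactant produces entropy of order at least $\epsilon^{-2}\ln\ln(1/\epsilon)$ per observation window. A driven ring attains this order, iterated logarithm included.

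---

Singh and Limmer [1] argued that the trajectories of a bistable system that react within a time $t_f$ can be generated from the splitting probability $\bar q_B$. For a small rate $k$, their control force is $2k_{\rm B}T\,\nabla\ln[\bar q_B+k(t_f-t)]$ [1,2]. It has two separate ingredients: a function of the configuration that says where to push, and a countdown that says how urgently. Many biasing methods, such as hyperdynamics [3], have only the first. This separation invites a question. What is the countdown worth, and what must a system be like for it to be unnecessary?

Static forces are known to be optimal when there is no deadline, as for transition paths of unrestricted duration [4] and for exponential averages of exit times [5]. Recent committor-based controllers are of this kind [6]. Deadlines are treated with time-dependent forces, both in variational path sampling [7] and in rigorous schemes for escape from an attractor [8]. The cross-entropy method [9] optimizes a force numerically within a chosen family, but we know of no earlier evaluation of what the family of all static forces can achieve for a reaction with a deadline. Separately, thermodynamic uncertainty relations show that an autonomous Brownian clock with relative error $\epsilon$ produces entropy of order at least $\epsilon^{-2}$ [10]. They concern a specified current, and none is given in our problem. We borrow two ideas. One is the averaging of a drift over an occupation measure, which goes back to Krylov and Gyöngy [11]. The other is the rescaling of time along the local mean velocity, due to Dechant and Sasa and extended to transient dynamics by others [12].

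In this work we solve the static problem exactly, for overdamped dynamics with a quasi-stationary initial condition and a first-passage deadline. The value of the clock equals the error made in predicting, from the initial configuration, how much time a reactive trajectory will have to spare. It is less than $1-\ln2\approx0.307$ for every such system, and tends to this number for rare reactions that relax quickly. We then determine, up to a constant factor, the least entropy production that lets a static force reproduce a rare reactive ensemble to a small prescribed error. It exceeds the scale suggested by the uncertainty relations by an iterated logarithm.

## I. THEORY

We consider $N$ coordinates in a periodic box. Rescaling each by $\sqrt{\gamma_i/k_{\rm B}T}$, where $\gamma_i$ is its friction coefficient, puts the overdamped Langevin equation in the form

$$\dot{\mathbf r}=\mathbf F(\mathbf r)+\boldsymbol\eta,\qquad \mathbb E\,\eta_i(t)\eta_j(t')=2\delta_{ij}\delta(t-t').\tag{1}$$

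The force $\mathbf F$ is smooth and need not be a gradient. The backward generator is $\mathcal L^\dagger=\mathbf F\cdot\nabla+\nabla^2$, and its adjoint $\mathcal L$ is the Fokker–Planck generator. The product state $B$ is the closure of a nonempty open set with smooth boundary, and its complement $\Omega$ is connected. Trajectories are stopped at the time $t_B$ of their first visit to $B$.

The initial configuration $\mathbf r_0$ is drawn from the quasi-stationary density $\nu$. This is the normalized positive solution of $\mathcal L\nu=-k\nu$ in $\Omega$ that vanishes on $\partial B$. It describes a reactant that has survived for a long time, and it makes $t_B$ exactly exponential with rate $k$ [13]. Writing $\langle u\rangle=\int_\Omega \nu u\,d\mathbf r$, integration by parts gives

$$\langle\mathcal L^\dagger u\rangle=-k\langle u\rangle\qquad\text{if }u=0\text{ on }\partial B.\tag{2}$$

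Reference [1] instead starts from the steady state within a reactant set and conditions on the endpoint. All of our results refer to the first-passage formulation.

### A. Reactive path ensemble and variational principle

Let $q_\tau(\mathbf r)$ be the probability of reaching $B$ from $\mathbf r$ within a time $\tau$. This time-dependent committor solves $\partial_\tau q_\tau=\mathcal L^\dagger q_\tau$, with $q_0=0$ in $\Omega$. Set

$$z=kt_f,\qquad p=1-e^{-z},\qquad f=q_{t_f}/p .\tag{3}$$

The reactive ensemble $\mathbb P^*$, with averages $\mathbb E^*$, is obtained by conditioning on $t_B\le t_f$, an event of probability $p$. By Doob's transform it has initial density $\nu f$ and an added drift $2\nabla\ln q_{t_f-t}$. Its trajectories that have not yet reacted at time $t$ have density $\rho_t=\nu e^{-kt}q_{t_f-t}/p$.

Adding a bounded measurable force $\boldsymbol\lambda(\mathbf r,t)$ to Eq. (1), with the same initial density $\nu$, gives a driven ensemble $\mathbb P_\lambda$. Its weight relative to the original dynamics is $e^{\Delta U_\lambda}$, where the change in action is the Itô integral

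$$\Delta U_\lambda=\frac14\int_0^{t_B}dt\,\big[2\boldsymbol\lambda\cdot(\dot{\mathbf r}-\mathbf F)-|\boldsymbol\lambda|^2\big].\tag{4}$$

We measure the error of the force by the Kullback–Leibler divergence

$$\mathcal D[\boldsymbol\lambda]=\mathrm{KL}(\mathbb P^*\|\mathbb P_\lambda)=-\ln p-\mathbb E^*\Delta U_\lambda .\tag{5}$$

This combines two diagnostics used in Ref. [1]. If $p_\lambda$ is the reactive fraction of the driven trajectories, then $\mathcal D$ is $\ln(1/p_\lambda)$ plus the gap in the variational bound $\ln(p/p_\lambda)\le-\mathbb E^*\Delta U_\lambda$.

Girsanov's formula for relative entropy gives

$$\mathcal D[\boldsymbol\lambda]=\langle f\ln f\rangle+\frac14\int_0^{t_f}dt\int d\mathbf r\,\rho_t\,|\boldsymbol\lambda-2\nabla\ln q_{t_f-t}|^2 .\tag{6}$$

The infimum over time-dependent forces is therefore $\mathcal D_{\rm dyn}=\langle f\ln f\rangle$, a remainder that arises because no force can change the initial condition. We denote the infimum over static forces $\boldsymbol\lambda(\mathbf r)$ by $\mathcal D_{\rm stat}$, and call $\mathcal C=\mathcal D_{\rm stat}-\mathcal D_{\rm dyn}$ the *price of the clock*.

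### B. The optimal static controller

A static force is sensitive to the committor only through the time average

$$g=\frac kp\int_0^{t_f}dt\,e^{-kt}q_{t_f-t}.\tag{7}$$

Integrating by parts in time shows that $\mathcal L^\dagger g=k(f-g)$, with $g=1$ on $\partial B$. By elliptic regularity, $g$ is smooth up to the boundary, and it is positive. Inserting the drift and density of $\mathbb P^*$ into Eq. (4) and completing the square,

$$k\,\mathbb E^*\Delta U_\lambda=\Big\langle\boldsymbol\lambda\cdot\nabla g-\tfrac14g|\boldsymbol\lambda|^2\Big\rangle=\Big\langle\frac{|\nabla g|^2}{g}\Big\rangle-\frac14\big\langle g\,|\boldsymbol\lambda-2\nabla\ln g|^2\big\rangle .\tag{8}$$

To evaluate the first term, apply Eq. (2) to $u=g\ln g-g+1$. Since $\mathcal L^\dagger u=k(f-g)\ln g+|\nabla g|^2/g$, we obtain

$$\frac1k\Big\langle\frac{|\nabla g|^2}{g}\Big\rangle=\langle g\rangle-1-\langle f\ln g\rangle .\tag{9}$$

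Because $\langle q_\tau\rangle=1-e^{-k\tau}$, the mean of $g$ depends only on $z$. We define

$$m=\langle g\rangle=1-\frac{z}{e^z-1},\qquad \mathcal C_0(z)=\ln\frac mp+1-m .\tag{10}$$

For small $z$, $\mathcal C_0=1-\ln2-z/6+O(z^2)$. For every $z>0$ we have $m\le z/2$, so $p\ge1-e^{-2m}>2me^{-m}$, which says that $\mathcal C_0<1-\ln 2$.

To interpret the result, define for a reactive trajectory

$$Y=\frac{1-e^{-k(t_f-t_B)}}{p},\qquad \hat Y=\mathbb E^*[Y\mid\mathbf r_0].\tag{11}$$

For a rare reaction, $Y\approx1-t_B/t_f$ is the fraction of the window left to spare. Equation (7) says that $\hat Y=g/(pf)$. The exponential law of $t_B$ gives $\mathbb P^*(Y\le y)=(1-p)y/(1-py)$ on $[0,1]$, and hence $\mathbb E^*\ln Y=m-1$. Let $\ell(u)=u-1-\ln u\ge0$, and note that $\mathbb E^*[Y/\hat Y]=1$. Equations (5), (8) and (9) now give our first result.

**Theorem 1.** *For every system as above and every $t_f$, the optimal static force is $2\nabla\ln g$, and*

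$$\mathcal D_{\rm stat}=\mathcal C_0(z)+\langle f\ln(g/m)\rangle ,\tag{12}$$

$$\mathcal C=\mathbb E^*\ell(Y/\hat Y)=\mathcal C_0(z)-\mathrm{KL}(\nu f\,\|\,\nu g/m)<1-\ln2 .\tag{13}$$

The optimal force is conservative even when $\mathbf F$ is not. The bound on $\mathcal C$ does not depend on the dimension, the barrier height or the number of reactive channels.

### C. Splitting probabilities and separation of timescales

By Eq. (13), the clock is worth most when the initial configuration says nothing about the reaction time. We quantify this through a molecular time $t_0$ such that

$$q_\tau(\mathbf r)\ge1-e^{-k(\tau-t_0)}\qquad\text{for all }\mathbf r\in\Omega,\ \tau\ge0 .\tag{14}$$

In words, no starting point delays the reaction by more than $t_0$. Appendix A1 derives this from a standard mixing condition.

To make contact with the splitting probability, let $A\subset\Omega$ be a closed reactant region with smooth boundary. Let $\bar q_B$ be the probability of reaching $B$ before $A$. We call $A$ *well chosen* if

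$$q_\tau\le1-e^{-k(\tau+t_0)}\ \text{ on }A\text{ for all }\tau\ge0,\qquad \langle\bar q_B\rangle\le kt_0 .\tag{15}$$

These conditions say that no point of $A$ has a head start of more than $t_0$, and that transition paths are short.

**Theorem 2.** *If Eq. (14) holds with $\theta=t_0/t_f<1$, then*

$$\mathcal D_{\rm dyn}\le\theta\ln(1/p),\qquad \mathcal D_{\rm stat}\ge\mathcal C_0(z)+2\ln(1-\theta).\tag{16}$$

*If in addition $A$ is well chosen, then*

$$\mathcal D\big[\,2\nabla\ln\{m+(1-m)\bar q_B\}\,\big]\le\mathcal C_0(z)+\theta\,[5+\ln(1/m)].\tag{17}$$

The proof is in App. A1. In the limit $z\to0$ with $\theta\ln(1/z)\to0$, it gives $\mathcal D_{\rm dyn}\to0$ and $\mathcal D_{\rm stat}\to1-\ln2$. Shifted committors have been used to regularize the control force [6], and Eq. (17) identifies the shift suited to a given deadline. Since $m\approx kt_f/2$, the prescription is to stop the countdown of Ref. [1] halfway.

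The constant has a simple reading. The reaction time is nearly uniform in the reactive ensemble, whereas a memoryless system reacts at an exponential time. The closest exponential has rate $2/t_f$, at a divergence of $1-\ln2$. Theorem 2 shows that in this limit no static force does better, including forces that create intermediates or circulating currents.

There is also a consequence for rate calculations. By Jensen's inequality, the estimator $\mathbf 1_{t_B\le t_f}e^{-\Delta U_\lambda}$ of $p$ has relative variance at least $e^{\mathcal D}-1$. In the same limit, every static force therefore leaves a relative variance per trajectory of at least $e/2-1$.

### D. Dissipation as a substitute for the clock

Without a separation of timescales, the configuration may itself record the time. To find what this costs, introduce the local mean velocity $\mathbf v$ of the unbiased reactant and its entropy production over one window, in units of $k_{\rm B}$:

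$$\mathbf v=\mathbf F-\nabla\ln\nu,\qquad\Sigma=t_f\big\langle(1-q_{t_f})\,|\mathbf v|^2\big\rangle .\tag{18}$$

The usual local rate $|\mathbf v|^2$ is weighted by the survival probability. This discounts configurations that are about to react, and removes a divergence caused by the absorbing boundary. Every current in the quasi-stationary state contributes to $\Sigma$, whether it is sustained by driving or by a slow descent in energy.

**Theorem 3.** *There are absolute constants $c,\epsilon_0>0$, independent of $N$, $\mathbf F$ and $B$, with the following property. If $kt_f\le1/20$ and $\mathcal D_{\rm stat}\le\epsilon\le\epsilon_0$, then*

$$\Sigma\ge c\,\frac{\ln\ln(1/\epsilon)}{\epsilon^2}.\tag{19}$$

*Conversely, as $\epsilon\to0$ there are two-dimensional systems, with $kt_f$ as small as desired, for which $\mathcal D_{\rm stat}\le\epsilon$ and $\Sigma\le[4+o(1)]\,\epsilon^{-2}\ln\ln(1/\epsilon)$.*

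This is our main result. The lower bound, proved in App. A2, assumes nothing about how the system keeps time. Instead, a small error forces a recurrence. There must be configurations that can react immediately, and again just after the deadline, but almost never just before it. Each exception costs about $\ln(1/\epsilon)$ in Eq. (13). Their tendency to react must therefore change by a factor of order $\ln(1/\epsilon)$ within a time of order $\epsilon t_f$. Such a change costs entropy in proportion to the logarithm of that factor, divided by $\epsilon^2$. The next section proves the converse.

## II. ILLUSTRATION: A DRIVEN RING

Take $t_f=1$ and a particle on a torus with periods $L_x=1+\delta$ and $L_y$,

$$\dot x=-1+\sigma\eta_x/\sqrt2,\qquad\dot y=\sigma\eta_y/\sqrt2 .\tag{20}$$

This is Eq. (1) after a change of length unit. The product state is a small disc about the origin, which the particle passes once per revolution. The margin $\delta$ makes a second passage before the deadline unlikely. For small $\sigma$ we choose

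$$\delta=\sigma\big(1+\sqrt{2\Lambda}\big),\qquad\Lambda=\ln\ln(1/\sigma).$$

We bound $\mathcal C$ with a trial prediction. Any positive function $\tilde Y(\mathbf r_0)$ satisfies $\mathbb E^*\ell(Y/\tilde Y)=\mathcal C+\mathbb E^*\ell(\hat Y/\tilde Y)\ge\mathcal C$. We take $\tilde Y=\max(1-x_0,\sigma)$, with $x_0$ represented in the interval $I=[-\sigma,L_x-\sigma)$.

Appendix A3 treats the limit in which first the disc and then $L_y$ shrink, at fixed $\sigma$. In that limit $k\to0$ and $\limsup\Sigma\le2/\sigma^2$. Moreover, $\mathcal D_{\rm dyn}$ and $\mathbb E^*\ell(Y/\tilde Y)$ converge to their values for the law

$$Y=1-s,\qquad x_0=X\bmod L_x,\qquad X=s+\sigma\sqrt s\,Z,\tag{21}$$

where $s$ is uniform on $[0,1]$, $Z$ is an independent standard Gaussian, and $\nu$ is uniform.

Suppose first that $X\in I$. Then $|\tilde Y-Y|\le\sigma(1+|Z|)$ and $Y\le(1+|Z|)\tilde Y$. For $Y>\sigma$ we use

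$$\ell(Y/\tilde Y)\le\frac{(Y-\tilde Y)^2}{Y\tilde Y}\le\frac{\sigma^2(1+|Z|)^3}{Y^2}.$$

For $Y\le\sigma$ we use $\ell(Y/\tilde Y)\le\ln(\tilde Y/Y)\le\ln[\sigma(2+|Z|)/Y]$. Both contributions integrate to $O(\sigma)$.

For $X\notin I$ we use the general bound $\ell(Y/\tilde Y)\le Y/\sigma+\ln(2/Y)$. Given $Y$, the event $X<-\sigma$ has probability at most $e^{-2/\sigma}$ and contributes $o(\sigma)$. The event $X\ge L_x-\sigma$ requires $Z\ge Y/\sigma+\sqrt{2\Lambda}$, so it contributes at most

$$e^{-\Lambda}\int_0^1dY\,e^{-Y^2/2\sigma^2}\Big[\frac Y\sigma+\ln\frac2Y\Big]=O\big(e^{-\Lambda}\sigma\ln(1/\sigma)\big)=O(\sigma).$$

Thus the limiting trial loss is $O(\sigma)$. The same estimates show that $X\notin I$ has probability $O(\sigma)$.

It remains to bound $\mathcal D_{\rm dyn}$. The density $n$ of $X$ on the line is at most the Green function of Brownian motion with unit drift, so $n\le1$. The density of $x_0$ on $I$ is $n+\tilde n$, where the wrapped part $\tilde n$ has mass $O(\sigma)$. It is bounded uniformly in $\sigma$, because $n$ has Gaussian tails outside $[-1,2]$. The limit of $\mathcal D_{\rm dyn}$ is therefore

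$$\ln L_x+\int_I(n+\tilde n)\ln(n+\tilde n)\,dx\le\delta+\int_I(1+\tilde n)\,\tilde n\,dx=\delta+O(\sigma).$$

For a sufficiently thin torus and any sufficiently small disc, we conclude that

$$\mathcal D_{\rm stat}\le\sigma\sqrt{2\ln\ln(1/\sigma)}+O(\sigma),\qquad\Sigma\le2/\sigma^2+1 .\tag{22}$$

Choosing $\sigma$ to make the first bound equal to $\epsilon$ proves the converse in Theorem 3.

## III. CONCLUDING DISCUSSION

For first passage from a quasi-stationary reactant, the time dependence of the optimal controller is worth less than half a bit per trajectory. For a rare reaction in a quickly relaxing system, however, that amount cannot be recovered by any refinement of a static force. A variational optimization that levels off near $1-\ln2$ may therefore have reached the limit of static control, and not that of its descriptors. Making the error small without a countdown requires a reactant that keeps time itself, at the cost given by Theorem 3.

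Several questions remain. The constants $c$ and $\epsilon_0$ in our proof are very small. We have not determined the best prefactor in Eq. (19), and we do not claim that the ring attains it. We have also not treated endpoint conditioning, other initial distributions or inertial dynamics.

## APPENDIX A1: BOUNDS UNDER A SEPARATION OF TIMESCALES

### 1. Proof of Theorem 2

Let $\Psi(z)=\int_0^z(e^{-u}-e^{-z})\,du=\int_0^zue^{-u}du$. Then $\Psi(z)=pm$, and $\Psi(z)/z^2$ is decreasing. Inserting Eq. (14) into Eq. (7) for $t\le t_f-t_0$ gives

$$g\ge\Psi((1-\theta)z)/p\ge(1-\theta)^2m .$$

Together with Eq. (12) and $\langle f\rangle=1$, this proves the bound on $\mathcal D_{\rm stat}$.

Equation (14) and the concavity of $1-e^{-u}$ also give $f=1-\theta+f_1$, with $f_1\ge0$ and $\langle f_1\rangle=\theta$. Since $\langle\ln f\rangle\le0$ and $f\le1/p$, we obtain $\langle f\ln f\rangle\le\theta\ln(1/p)$.

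For Eq. (17), first let $w$ be smooth and positive, with $w=1$ on $\partial B$. Itô's formula for $\ln w$, together with $\int_0^{t_f}\rho_t\,dt=\nu g/k$, gives

$$\mathcal D[2\nabla\ln w]=-\ln p+\langle f\ln w\rangle+\frac1k\Big\langle g\,\frac{\mathcal L^\dagger w}{w}\Big\rangle .\tag{A1}$$

By mollifying near $\partial A$, this extends to $w=m+(1-m)\bar q_B$. In that case $\mathcal L^\dagger\bar q_B$ is a nonnegative surface measure on $\partial A$, where $w=m$. Applying Eq. (2) to $1-\bar q_B$ shows that $\langle\mathcal L^\dagger\bar q_B\rangle\le k$.

On $A$, Eq. (15) gives $g\le\Psi((1+\theta)z)/p\le(1+\theta)^2m$. The last term of Eq. (A1) is thus at most $(1-m)(1+\theta)^2\le1-m+3\theta$. Splitting $f$ as before,

$$\langle f\ln(w/m)\rangle\le\frac{1-m}{m}\langle\bar q_B\rangle+\theta\ln\frac1m\le2\theta+\theta\ln\frac1m ,$$

because $\langle\bar q_B\rangle\le z\theta$ and $z(1-m)/m=z^2/(e^z-1-z)\le2$. Adding the terms proves Eq. (17).

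### 2. A sufficient mixing condition

Suppose that, from every starting point, the distribution at a time $t_1$ conditioned on survival is at least $\nu/2$. This is a condition of the type used by Champagnat and Villemonais [14]. If also $kt_1\le1/4$, then Eq. (14) holds with $t_0=3t_1$.

Indeed, by the Markov property, $\Pi(t)=\sup_{\mathbf r}[1-q_t(\mathbf r)]$ satisfies $\Pi(t+t_1)\le[e^{-kt}+\Pi(t)]/2$. The bound $\Pi(t)\le e^{-k(t-3t_1)}$ is trivial for $t\le t_1$. It follows for all $t$ by induction, since $1+e^{3u}\le2e^{2u}$ for $0\le u\le1/4$.

## APPENDIX A2: LOWER BOUND ON THE ENTROPY PRODUCTION

Rescale time and length so that $t_f=1$. Let $P_s=e^{s\mathcal L^\dagger}$ be the backward propagator with absorption at $B$. It preserves positivity, with $P_s1\le1$ and $\langle P_su\rangle=e^{-ks}\langle u\rangle$.

### 1. Comparing two nearby times

Let $\psi\ge0$ be bounded, with $\langle\psi\rangle>0$. Set $\chi_s=e^{ks}P_s\psi/\langle\psi\rangle$, so that $\mu_s=\nu\chi_s$ is a probability density. We claim that for $0<\delta\le1/2$,

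$$\mathrm{KL}(\mu_1\|\mu_{1-\delta})\le\delta^2\Big[\int_0^1ds\,\langle\chi_s|\mathbf v|^2\rangle+k+\ln\frac{\sup\psi}{\langle\psi\rangle}\Big].\tag{A2}$$

The proof adapts the time-rescaling argument of Ref. [12] to an absorbing boundary.

For $s>0$, both $\chi_s$ and $\nu$ are smooth up to the boundary and positive in $\Omega$. By Hopf's lemma they vanish on $\partial B$ with nonzero normal derivative. Their ratio is therefore smooth and positive, and no boundary terms arise below. The equations for $\nu$ and $\chi_s$ give

$$\partial_s\mu_s=\nabla\cdot(\mu_s\mathbf u_s),\qquad\mathbf u_s=\mathbf v+\nabla\ln\chi_s .$$

Fix a small $s_0>0$, and compare $\mu=\mu_{s_0+s}$ with $\tilde\mu=\mu_{s_0+(1-\delta)s}$. Their velocities differ by $\boldsymbol\xi=\mathbf u-\tilde{\mathbf u}=\nabla\ln(\mu/\tilde\mu)$. Integrating by parts,

$$\frac{d}{ds}\mathrm{KL}(\mu\|\tilde\mu)=-\int d\mathbf r\,\mu\,\big[\delta\,\mathbf u\cdot\boldsymbol\xi+(1-\delta)|\boldsymbol\xi|^2\big]\le\frac{\delta^2}{4(1-\delta)}\int d\mathbf r\,\mu|\mathbf u|^2 .\tag{A3}$$

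Next, Eq. (2) applied to $\chi_s\ln\chi_s$ gives

$$\frac{d}{ds}\langle\chi_s\ln\chi_s\rangle=k-\langle\chi_s|\nabla\ln\chi_s|^2\rangle .$$

The entropy $\langle\chi_s\ln\chi_s\rangle$ is nonnegative, and at $s_0$ it is at most $ks_0+\ln(\sup\psi/\langle\psi\rangle)$. Hence

$$\int_{s_0}^1ds\,\langle\chi_s|\nabla\ln\chi_s|^2\rangle\le k+\ln\frac{\sup\psi}{\langle\psi\rangle}.$$

Now integrate Eq. (A3) over $0\le s\le1-s_0$, use $|\mathbf u|^2\le2|\mathbf v|^2+2|\nabla\ln\chi|^2$, and let $s_0\to0$. This proves Eq. (A2).

### 2. Recurrence just after the deadline

Assume $k\le1/20$ and $\mathcal D_{\rm stat}\le\epsilon$. By Theorem 1,

$$\langle f\ln f-f+1\rangle\le\epsilon,\qquad\mathbb E^*\ell(Y/\hat Y)\le\epsilon .\tag{A4}$$

We also have $p\le1/20$, $\;1-t_B\le Y\le1.03(1-t_B)$, and $\mathbb P^*(Y\le y)\ge0.95y$ on $[0,1]$.

Put $\delta=K\epsilon$, where $K$ is a large absolute constant to be fixed below. We then take $\epsilon_0$ small in terms of $K$, so that in particular $\delta\le1/2$. The constants implied by $O(\epsilon)$ are absolute and do not depend on $K$.

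For an interval $I$, let $h_I(\mathbf r)$ be the probability from $\mathbf r$ that $t_B\in I$, divided by $p$. Then $f=h_{(0,1]}$ and $P_sh_I=h_{I+s}$. We follow the reactions that occur immediately, just before the deadline, and just after it:

$$h_0=h_{(0,\delta]},\qquad h_-=P_{1-\delta}h_0,\qquad h_+=P_1h_0 .$$

Note that $\delta\le\langle h_0\rangle\le1.03\delta$.

The function $(|u-1|-1/8)_+$ is bounded by a constant multiple of $u\ln u-u+1$. By Eq. (A4) we can therefore write

$$f=1+e_1+e_2,\qquad|e_1|\le1/8,\qquad\langle|e_2|\rangle=O(\epsilon).$$

Since $h_+-h_0=P_\delta f-f$ and $P_\delta1=1-ph_0$, it follows that

$$h_+\ge0.95\,h_0-\tfrac14-|e_2|-P_\delta|e_2| .\tag{A5}$$

Similarly, $H=h_{(0,2]}=f+P_1f$ satisfies $H\le9/4+|e_2|+P_1|e_2|$. Let $G=\{H\le3\}$, a compact subset of $\Omega$. Outside $G$ we have $h_0\le H\le4(H-9/4)$, so

$$\langle h_0\mathbf 1_{G^c}\rangle=O(\epsilon).\tag{A6}$$

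Equation (A5) is useful where $h_0>1/2$. We now show that this region carries a fixed fraction of the mass of $h_0$. By Eq. (A4), the ratio $Y/\hat Y$ lies in $(1/2,2)$ except with probability at most $6\epsilon$. Let $J=\{\hat Y\le\delta/2\}$. Off the exceptional event, $Y\le\delta/4$ implies $\mathbf r_0\in J$, and $\mathbf r_0\in J$ implies $t_B>1-\delta$. Thus

$$\langle f\mathbf 1_J\rangle\ge\delta/5-6\epsilon,\qquad\langle(f-h_-)\mathbf 1_J\rangle\le6\epsilon .$$

From $f\ge7/8-|e_2|$ we get $f-1/2\ge f/3-|e_2|$. Also, $P_{1-\delta}(h_0-\frac12)_+\ge(h_--\frac12)_+$. Together these give

$$\big\langle(h_0-\tfrac12)_+\big\rangle\ge\big\langle(h_--\tfrac12)\mathbf 1_J\big\rangle\ge\delta/15-O(\epsilon).$$

Define $W=G\cap\{h_0>1/2\}$. By Eq. (A6), $\langle h_0\mathbf 1_W\rangle\ge\delta/15-O(\epsilon)$. On $W$ we have $0.95h_0-1/4\ge0.45h_0$, so Eq. (A5) yields the recurrence

$$\langle h_+\mathbf 1_W\rangle\ge0.03\,\delta-O(\epsilon).\tag{A7}$$

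### 3. Suppression just before the deadline

On $W$ we have $f\hat Y\ge(1-\delta)h_0\ge1/4$ and $f\le3$, so $\hat Y\ge1/12$. A reactive trajectory that starts in $W$ and has $t_B>1-\delta$ therefore has $Y/\hat Y\le13\delta$. For small enough $\epsilon_0$, its loss satisfies

$$\ell(Y/\hat Y)\ge\ln\frac1{13\delta}-1\ge\frac12\ln\frac1\epsilon .$$

Such trajectories have probability $\langle h_-\mathbf 1_W\rangle$ under $\mathbb P^*$. By Eq. (A4),

$$\langle h_-\mathbf 1_W\rangle\le\frac{2\epsilon}{\ln(1/\epsilon)} .\tag{A8}$$

### 4. The cost of the contrast

Apply Eq. (A2) to $\psi=h_0\mathbf 1_G\le3$. For large $K$, Eq. (A6) gives $\delta/2\le\langle\psi\rangle\le1.03\delta$, and also $\langle h_+-P_1\psi\rangle=O(\epsilon)$. We fix $K\ge250e$ large enough that Eqs. (A7) and (A8) imply

$$\alpha=\int_W\mu_1\,d\mathbf r\ge\frac1{50},\qquad\beta=\int_W\mu_{1-\delta}\,d\mathbf r\le\frac{5}{K\ln(1/\epsilon)} .$$

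Coarse graining onto $W$ and its complement cannot increase relative entropy. Using $(1-\alpha)\ln(1-\alpha)\ge-\alpha$, we find

$$\mathrm{KL}(\mu_1\|\mu_{1-\delta})\ge\alpha\ln\frac{\alpha}{e\beta}\ge\frac1{50}\ln\ln\frac1\epsilon .\tag{A9}$$

It remains to bound the velocity term in Eq. (A2) by $\Sigma$. Let $\Gamma=\int_0^1P_s\psi\,ds$. On $G$,

$$\Gamma\le\int_0^1h_{(s,s+\delta]}\,ds\le\delta H\le3\delta .$$

Let $\omega(\mathbf r)$ be the probability of reaching $G$ before $B$. Since $\psi$ vanishes outside $G$, the strong Markov property gives $\Gamma\le3\delta\,\omega$ everywhere. On $G$ we have $q_1=pf\le3p$, so the same property gives $1-q_1\ge(1-3p)\,\omega$. Hence $\Gamma\le4\delta(1-q_1)$ throughout $\Omega$, and

$$\int_0^1ds\,\langle\chi_s|\mathbf v|^2\rangle\le\frac{e^k\langle\Gamma|\mathbf v|^2\rangle}{\langle\psi\rangle}\le9\Sigma .$$

Combining this with Eqs. (A2) and (A9),

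$$\frac1{50}\ln\ln\frac1\epsilon\le K^2\epsilon^2\Big[9\Sigma+1+\ln\frac{6}{K\epsilon}\Big].$$

The terms on the right that do not contain $\Sigma$ vanish as $\epsilon\to0$. For small enough $\epsilon_0$, Eq. (19) follows with $c=1/(900K^2)$.

## APPENDIX A3: THE SMALL-TARGET LIMIT OF THE RING

Normalize the area of the torus to one, and extend $\nu$ by zero on $B$. Let $\pi_s(\mathbf r)$ be the transition density of Eq. (20), without absorption, from $\mathbf r$ to the origin in a time $s$. For $\kappa>0$, its Laplace transform $R_\kappa=\int_0^\infty e^{-\kappa s}\pi_s\,ds$ has integral $1/\kappa$. It is smooth apart from a logarithmic divergence at the origin, and so is square integrable. We first shrink the disc at fixed $\sigma$ and $L_y$.

### 1. The reactive ensemble

Let $\varphi_\kappa(\mathbf r)$ be the mean of $e^{-\kappa t_B}$ from $\mathbf r$, equal to one on $B$. Then $(\kappa-\mathcal L^\dagger)\varphi_\kappa$ is a nonnegative measure carried by $B$, with some mass $M_\kappa$, and $\varphi_\kappa$ is its convolution with $R_\kappa$. Consequently $\varphi_\kappa/M_\kappa\to R_\kappa$, both in $L^2$ and pointwise away from the origin. Evaluating the convolution at the origin gives $1\ge M_\kappa\inf_BR_\kappa$, so $M_\kappa\to0$.

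The rate $k$ decreases as the disc shrinks. Absorption only lowers a transition density, so $\nu\le e^{ks}\sup\pi_s$ for every $s>0$. In particular $\nu$ is uniformly bounded. The identity

$$\frac{k}{k+\kappa}=\langle\varphi_\kappa\rangle\tag{A10}$$

then shows that $k\to0$. Since $\sup\pi_s\to1$ as $s\to\infty$, the bound on $\nu$ and its normalization imply that $\nu\to1$ in $L^2$. Returning to Eq. (A10), we find $M_\kappa/k\to1$, and therefore $\varphi_\kappa/p\to R_\kappa$.

Convergence of Laplace transforms for all $\kappa>0$ implies convergence of the distribution functions of the underlying measures at continuity points [15]. For each $\mathbf r\ne0$, the law of $t_B$ on $[0,1]$, divided by $p$, thus converges weakly to $\pi_s(\mathbf r)\,ds$. Its mass $f$ is dominated by $e\varphi_1/p$, which converges in $L^2$. It follows that $f\to f_0=\int_0^1\pi_s\,ds$ in $L^2$, and that $\mathcal D_{\rm dyn}\to\int f_0\ln f_0\,d\mathbf r$.

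By the same domination, reactive averages of bounded functions of $(\mathbf r_0,t_B)$ that are continuous in $t_B$ converge to averages over $\pi_s(\mathbf r)\,d\mathbf r\,ds$. The marginal of this law in $(x_0,s)$ is Eq. (21). Moreover, $Y-(1-t_B)\to0$ uniformly. The only unbounded term in $\ell(Y/\tilde Y)$ is $-\ln Y$, and its mean $1-m$ tends to the required value $1$. Hence $\mathbb E^*\ell(Y/\tilde Y)$ converges as claimed.

Finally let $L_y\to0$. The Fourier coefficient of $f_0$ at a nonzero wavevector $\mathbf K$ is at most $2/(\sigma^2|\mathbf K|^2)$ in modulus. The sum of the squares of these bounds over $K_y\neq0$ tends to zero. So $f_0$ converges in $L^2$ to its average over $y$, which gives the limit of $\mathcal D_{\rm dyn}$ used in Sec. II.

### 2. The entropy production

In the units of Eq. (20), with $\mathbf e_x$ the unit vector along $x$,

$$\Sigma=\frac2{\sigma^2}\Big\langle(1-q_1)\,\Big|\mathbf e_x+\frac{\sigma^2}2\nabla\ln\nu\Big|^2\Big\rangle .$$

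The function $S=\int_0^1(1-q_\tau)\,d\tau$ vanishes on $\partial B$, satisfies $\mathcal L^\dagger S=-q_1$, and is at least $1-q_1$. Integrating $\mathcal L(\nu\ln\nu)$ against $S$ gives

$$\frac{\sigma^2}{2}\big\langle S\,|\nabla\ln\nu|^2\big\rangle=k\big\langle S\,(1+\ln\nu)\big\rangle-p\,\langle f\ln\nu\rangle .$$

As the disc shrinks, $k$ and $p$ tend to zero, while $\nu$, $\nu\ln\nu$ and $\int f\,d\mathbf r$ remain bounded. The right-hand side therefore vanishes, and the triangle inequality gives $\limsup\Sigma\le2/\sigma^2$.
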